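# Logarithmically Many Blocks Stabilize a Random Block-wise Toeplitz Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

ToPA adapts a pretrained weight by a chain of $n\times n$ matrices, each a $p\times p$ array of Toeplitz blocks of size $m=n/p$. The blocks are introduced to make the chain shorter, because long chains are unstable. We ask how long such a chain can be at its Gaussian initialization. Dense factors tolerate length of order $n$, and block-wise circulant factors tolerate length of order $p$. We prove that block-wise Toeplitz factors tolerate length **exponential in $p$**, up to the dense limit. Their top Lyapunov exponent is $-e^{-(1+o(1))p}$ when $p\le\ln m$ and $p\to\infty$, and it is of order $-1/n$ when $p\ge(1+\delta)\ln m$. Hence a chain of length $t\le n$ has a sharp stability threshold at $p\sim\ln t$. We also determine the explosion rate of the fourth moment up to absolute constants, for all $m$ and $p$. The proofs follow the power spectrum of the signal, which behaves like a directed polymer with Cauchy jumps.

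## 1 Introduction

Products of structured matrices provide dense linear maps with few parameters. A recent example is ToPA, proposed by Li et al. [1] for parameter-efficient fine-tuning. Its factors are **block-wise Toeplitz matrices** with $p(2n-p)$ parameters each. Li et al. observe that long Toeplitz chains suffer from exploding gradients. They use blocks to fit the same parameter budget into a chain about $p$ times shorter.

That argument treats the blocks only as a way to store parameters. But the blocks also change how each factor acts on a signal, which leads to the following question:

> *With $p$ blocks per side, how long can a randomly initialized Toeplitz chain be before signals and gradients degenerate?*

The natural guess is a length of order $p$. This is the answer for circulant blocks, and a Toeplitz matrix is a corner of a circulant one. We show that **the guess is wrong by an exponential factor**.

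A circulant factor acts on each frequency separately. A Toeplitz factor leaks energy between frequencies through the Fejér kernel, whose tails are those of a Cauchy law. This leakage averages out noise, and the Cauchy tail is exactly the borderline case for such averaging.

Our contributions are the following:

- We prove that the fourth moment of the chain grows at a rate of order $e^{-p}$ for $p\le\ln m$, and of order $1/(m(1+p-\ln m))$ otherwise.
- We prove that the number of non-negligible singular values decays exponentially on the length scale $e^{(1+o(1))p}$, although the product has full rank almost surely.
- We locate a transition of the Lyapunov exponent at $p\sim\ln m$. In particular, $O(n\log n)$ parameters per factor give the Lyapunov exponent of dense factors up to a constant factor.

## 2 Preliminaries

Throughout, $c,C>0$ are absolute constants that may change from line to line. Let $T_1,T_2,\dots$ be i.i.d. random matrices with $\mathbb E\|T_ix\|^2=\|x\|^2$, and put $P_t=T_t\cdots T_1$. Define
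$$
\lambda=\lim_{t\to\infty}\frac{\mathbb E\ln\|P_t\|}{t},\qquad
\rho=\lim_{t\to\infty}\frac{\ln\mathbb E\|P_t\|^4}{t},\qquad
w=-\frac1{2\lambda}.
$$
The limits exist by subadditivity. The Lyapunov exponent $\lambda$ is also the almost sure growth rate [2], and it measures typical decay. The exponent $\rho$ measures rare explosions. We call $w$ the **effective width**.

### 2.1 Dense Factors and their Limitation

For i.i.d. $\mathcal N(0,1/n)$ entries, $2\lambda=\mathbb E\ln(\chi^2_n/n)$ [3], so $w\sim n$. This stability costs $n^2$ parameters per factor.

### 2.2 Block-wise Circulant Factors and their Limitation

Suppose instead that the $p^2$ blocks are independent Gaussian circulants of size $m\ge3$. The discrete Fourier transform splits the chain into $p\times p$ Gaussian chains, which are complex except at the frequencies $0$ and $\pi$. Thus $2\lambda=\mathbb E\ln(\chi^2_{2p}/2p)$ [4], and $w\sim2p$ as $p\to\infty$. Increasing $m$ does not help.

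## 3 Methodology

### 3.1 The Block-wise Toeplitz Chain

From now on $n=mp$, and each $T_i$ is a $p\times p$ array of real $m\times m$ Toeplitz blocks. All $p^2(2m-1)$ parameters are independent $\mathcal N(0,1/n)$. Any other variance only multiplies $P_t$ by a deterministic scalar.

ToPA initializes its first factor at zero and the others with Gaussian parameters. Consider $t+1$ factors, a pretrained weight $W_0$, and one example with input $x$ and output gradient $g$. By the gradient formula in [1], the gradient with respect to the first factor is distributed as $(W_0^\top g)(P_tx)^\top$. Its norm is therefore a fixed multiple of $\|P_tx\|$.

### 3.2 The Spectral Chain

Write $x=(x_{b,j})$ with $b\le p$ and $j\le m$. The **power spectrum** of $x$ is the measure on the circle $[-\pi,\pi]$ given by
$$
f_x(d\omega)=\sum_{b}\Big|\sum_jx_{b,j}e^{ij\omega}\Big|^2\frac{d\omega}{2\pi}.
$$
For any nonzero finite symmetric measure $f$ on the circle, put
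$$
r(k)=\int e^{ik\omega}f(d\omega),\qquad M(f)=r(0),\qquad \Gamma_f=[r(i-j)]_{i,j=1}^m .
$$
For $f=f_x$ we have $r(k)=\sum_{b,j}x_{b,j}x_{b,j+k}$, with $x$ extended by zero, and $M(f)=\|x\|^2$.

Define a Markov transition $f\to f'$ as follows: draw $y_1,\dots,y_p$ independently from $\mathcal N(0,\Gamma_f/n)$ and set $f'=f_y$. The transition commutes with multiplying $f$ by a positive constant. We write $f_t$ for the resulting chain, $r_t$ for its coefficients, and $M_t=M(f_t)$.

**Proposition 3.1 (Spectral chain).** *The process $f_{P_tx}$ is this Markov chain started from $f_x$. With $a_k=(1-|k|/m)_+$, the coefficients $r'$ of $f'$ satisfy $\mathbb E\,r'(k)=a_kr(k)$ and*
$$
\operatorname{Cov}(r'(k),r'(l))=\frac1{nm}\sum_d\nu_{kl}(d)\big[r(d)r(d+k-l)+r(d-l)r(d+k)\big]. \tag{1}
$$
*Here $0\le\nu_{kl}\le m$ and $\nu_{kk}(d)=(m-|k|-|d|)_+$. Only lags in $(-m,m)$ occur on the right.*

Thus $M_t$ is a positive martingale. Moreover $\mathbb Ef'=F*f$, where $F$ is the Fejér probability measure with Fourier coefficients $a_k$.

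### 3.3 A Naive Analysis

The noise in one step is governed by the **overlap**
$$
I(f)=\frac{\|\Gamma_f\|_{\mathrm F}^2}{m^2M^2}=\frac{\sum_ka_kr(k)^2}{mM^2}
=\frac1{M^2}\iint\Big(\frac{\sin\frac{m(\omega-\omega')}2}{m\sin\frac{\omega-\omega'}2}\Big)^2f(d\omega)f(d\omega'). \tag{2}
$$

**Proposition 3.2 (One step).** *Let $M(f)=1$, $X=M(f')$ and $s=I(f)/p$. Then*
$$
\operatorname{Var}X=2s,\qquad \operatorname{Var}r'(k)\le2s,\qquad \mathbb EX^{3/4}\le1-cs,\qquad \mathbb E\ln X\ge-2s .
$$

Since $1/m\le I\le1$, this gives only $p/2\le w\le Cn$. It cannot distinguish circulant behavior from dense behavior.

A heuristic indicates the correct scale. After $i$ convolutions with $F$, a point mass has overlap $m^{-1}\sum_ka_k^{2i+1}\approx1/(i+1)$, as long as $i\ll m$. The accumulated noise is then about $(\ln t)/p$, which reaches $1$ at $t=e^p$.

### 3.4 A Corrected Fractional Moment

Beyond length $e^p$, noise concentrates the spectrum faster than leakage spreads it. We capture this by subtracting a multiscale energy from $M^{3/4}$.

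**Proposition 3.3 (Amplified decay).** *There is an absolute $c_0\in(0,\frac12]$ with the following property. For $\delta\in(0,1]$, put $\gamma=1-c_0\delta$ and $\Lambda=66\,\delta^{-1}e^{(1+\delta)p}$. There is a functional $Y$ with $\frac12M^{3/4}\le Y\le M^{3/4}$ such that, for every $f$,*
$$
\mathbb E\,Y(f')\le Y(f)\exp\Big(-\frac{c\delta}{p}\,\Lambda^{\gamma-1}I(f)^\gamma\Big).
$$

The essential point is that $\gamma<1$. For $\tau$ steps, a narrow spectrum mostly stays within $O(\tau)$ arcs of length $1/m$, so its overlap is at least of order $1/\tau$. Prop. 3.2 then gives a total decay exponent of order $1/p$. Prop. 3.3 gives $(\delta/p)(\tau/\Lambda)^{1-\gamma}$, which is unbounded in $\tau$.

## 4 Theoretical Analysis

Define
$$
\kappa=1+(p-\ln m)_+,\qquad N=\kappa\min\{m,e^p\},\qquad N^+=\min\big\{n,\ e^{p+C_0\sqrt{p\ln(2p)}}\big\},
$$
where $C_0$ is a sufficiently large absolute constant. All results hold for every $m,p\ge1$. Proofs are in App. A.

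### 4.1 Explosion and Collapse

**Explosion Rate.** The scale $N$ determines the growth of the fourth moment.

**Theorem 4.1.** *We have $c/N\le\rho\le C/N$. Moreover, for every $t$ and every unit vector $x$,*
$$
\mathbb E\|P_tx\|^4\le C(p/\kappa)^3e^{Ct/N}.
$$

**Collapse of the Numerical Rank.** The product $P_t$ is almost surely invertible [1]. Nevertheless, most of its singular values $\sigma_i$ become exponentially small.

**Theorem 4.2.** *For every $t$,*
$$
\mathbb E\sum_{i=1}^n\sigma_i(P_t)^{3/2}\le Cn\,e^{-ct/N^+}.
$$
*On the other hand, $\frac1n\sum_i\sigma_i(P_t)^2$ has mean $1$ and variance at most $e^{2t/p}/m$.*

In particular, the expected fraction of singular values above $1/2$ is at most $Ce^{-ct/N^+}$. For $N^+\ll t\ll p\ln m$, the Frobenius norm is preserved with high probability but is carried by a vanishing fraction of directions. No rescaling of the initialization repairs this.

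### 4.2 Effective Width and Stable Length

**➊ Effective Width.** Our main result is the following.

**Theorem 4.3.** *We have $c(\kappa/p)^4N\le w\le CN^+$. Consequently:*

*(i) If $p\le\ln m$, then $c\,p^{-4}e^p\le w\le Ce^{p+C_0\sqrt{p\ln(2p)}}$.*

*(ii) If $p\ge(1+\delta)\ln m$, then $c_\delta n\le w\le Cn$, where $c_\delta>0$ depends only on $\delta>0$.*

Thus for $p\sim\beta\ln n$ with $\beta>0$ fixed, the effective width is $n^{\min(\beta,1)+o(1)}$. The table compares the three structures.

| Factors | Parameters per factor | Effective width |
|---|---|---|
| Dense | $n^2$ | $\sim n$ |
| Block-wise circulant | $pn$ | $\sim2p$ |
| **Block-wise Toeplitz**, $p\le\ln m$ | $p(2n-p)$ | $e^{(1+o(1))p}$ |
| **Block-wise Toeplitz**, $p\ge(1+\delta)\ln m$ | $p(2n-p)$ | $\Theta_\delta(n)$ |

**➋ Stable Length.** Measure the distortion of a finite chain by $\Delta_t=\sup_{\|x\|=1}\mathbb E\big|\ln\|P_tx\|\big|$.

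**Corollary 4.4.** *Let $\delta\in(0,1)$. If $t\le\min\{n,e^{(1-\delta)p}\}$, then $\Delta_t$ and $\sup_{\|x\|=1}\mathbb E\|P_tx\|^4$ are bounded by a constant depending only on $\delta$. Conversely, $\Delta_t\ge ct/N^+$ for every $t$.*

This answers the question of Sec. 1. As $t\to\infty$ with $t\le n$, the distortion stays bounded if $p\ge(1+\delta)\ln t$, and it diverges if $p\le(1-\delta)\ln t$.

## 5 Related Work

### 5.1 Toeplitz Products and Random Matrix Products

Ye and Lim [5] proved that every complex matrix is a product of Toeplitz matrices. The number of factors needed is studied further in [1, 6, 7]. These results concern expressiveness rather than the size of a random product. For a single random Toeplitz matrix, Sen and Virág [8] determined the top eigenvalue through a frequency-domain description involving the sine kernel.

For factors with independent entries, Hanin and Nica [9] showed that the ratio of depth to width controls gradient fluctuations. Xiao et al. [10] studied signal propagation in convolutional networks with infinitely many channels. We know of no earlier determination of the scale of the Lyapunov exponent for random Toeplitz or block-wise Toeplitz factors.

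### 5.2 Directed Polymers

The exponential scale is familiar from marginally relevant polymers [11]. Berger and Lacoin [12] found the exponential order of the free energy in the plane, and Wei [13] found it for Cauchy jumps. Wei's theorem is the closest analogue of Thm. 4.3(i). Sharper planar bounds are due to Berger, Caravenna and Turchi [14] and to Berger and Nakajima [15]. Those models are sums over paths with independent positive weights. The spectral chain involves interference and has a finite frequency range, so their theorems do not apply to it.

We do borrow ideas from this literature. The relation between decay and overlap is due to Carmona and Hu [16] and to Comets, Shiga and Yoshida [17]. Testing the evolution against a truncated Green function follows Carmona and Hu [18], and a logarithmic energy also appears in [15]. Coarse-graining a fractional moment follows Lacoin [19]. Prop. 3.3 replaces the change of measure used in [12, 13, 14, 19].

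## 6 Conclusion

At Gaussian initialization, the stable length of a block-wise Toeplitz chain grows like $e^{(1+o(1))p}$ until it reaches the dense scale $n$. Circulant blocks give only a linear gain in $p$. The difference comes from the leakage between frequencies that the Toeplitz boundary creates.

## References

[1] S. Li, Q. Xu, Z. Yang, Z. Wang, L. Huang, X. Cao, Q. Huang. ToPA: Block-wise Toeplitz adaptation for expressive and efficient fine-tuning. arXiv:2610.22883.

[2] H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 1960.

[3] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 1986.

[4] P. J. Forrester. Lyapunov exponents for products of complex Gaussian random matrices. *J. Stat. Phys.*, 2013.

[5] K. Ye, L.-H. Lim. Every matrix is a product of Toeplitz matrices. *Found. Comput. Math.*, 2016.

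[6] I. García-Marco, I. Márquez-Corbella, D. Seco. On the minimum number of Toeplitz factors of a matrix. arXiv:2506.16432.

[7] J.-H. Ju, T. Kim. Structured matrix factorization length. arXiv:2606.07407.

[8] A. Sen, B. Virág. The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Ann. Probab.*, 2013.

[9] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

[10] L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. S. Schoenholz, J. Pennington. Dynamical isometry and a mean field theory of CNNs. arXiv:1806.05393.

[11] F. Caravenna, R. Sun, N. Zygouras. Universality in marginally relevant disordered systems. *Ann. Appl. Probab.*, 2017.

[12] Q. Berger, H. Lacoin. The high-temperature behavior for the directed polymer in dimension 1+2. arXiv:1506.09055.

[13] R. Wei. Free energy of the Cauchy directed polymer model at high temperature. arXiv:1706.04530.

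[14] Q. Berger, F. Caravenna, N. Turchi. Strong disorder for Stochastic Heat Flow and 2D directed polymers. arXiv:2508.02478.

[15] Q. Berger, S. Nakajima. Sharp behavior of the free energy for the two-dimensional directed polymer model. arXiv:2605.30707.

[16] P. Carmona, Y. Hu. On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields*, 2002.

[17] F. Comets, T. Shiga, N. Yoshida. Directed polymers in a random environment: path localization and strong disorder. *Bernoulli*, 2003.

[18] P. Carmona, Y. Hu. Strong disorder implies strong localization for directed polymers in a random environment. *ALEA*, 2006.

[19] H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. arXiv:0901.0699.

# Appendix

## A Proof

### A.1 Proof of Prop. 3.1

Write $(Tx)_{a,i}=\sum_{b,j}\theta^{ab}_{j-i}x_{b,j}$, where the $\theta^{ab}_d$ are independent $\mathcal N(0,1/n)$. Different $a$ give independent Gaussian vectors. The covariance of $(Tx)_{a,i}$ and $(Tx)_{a,i'}$ is $r(i-i')/n$. This identifies the chain.

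Now $r'(k)=\sum_{b,i}y_{b,i}y_{b,i+k}$ has $p(m-|k|)_+$ terms, each of mean $r(k)/n$. By Wick's formula, with $d=i-j$,
$$
\operatorname{Cov}(y_{b,i}y_{b,i+k},\,y_{b,j}y_{b,j+l})=n^{-2}\big[r(d)r(d+k-l)+r(d-l)r(d+k)\big].
$$
Summing gives (1), where $\nu_{kl}(d)$ counts the pairs with $i-j=d$ and $i,i+k,j,j+l\in\{1,\dots,m\}$. ∎

### A.2 Proof of Prop. 3.2

**Variances.** Diagonalizing the covariance gives $X=\sum_j\alpha_jg_j^2$ with independent standard normals $g_j$. Here $\alpha_j\ge0$, $\sum\alpha_j=1$ and $\sum\alpha_j^2=s$. Hence $\operatorname{Var}X=2s$ and $\mathbb E(X-1)^3=8\sum\alpha_j^3\le8s$.

Also $r'(k)=\sum_by_b^\top By_b$ for a symmetric $B$ with $\|B\|\le1$. Its variance is $2pn^{-2}\operatorname{tr}(B\Gamma_fB\Gamma_f)\le2s$.

**Fractional moment.** The function $\big(1+\frac34(x-1)-x^{3/4}\big)(1+x)/(x-1)^2$ extends to a positive continuous function on $[0,\infty]$. By Cauchy–Schwarz,
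$$
1-\mathbb EX^{3/4}\ge c\,\mathbb E\frac{(X-1)^2}{1+X}\ge\frac{c\,(2s)^2}{\mathbb E[(X-1)^2(1+X)]}\ge\frac{cs}3 .
$$

**Logarithm.** For $y>0$, the function $\phi(\alpha)=\int_0^y(1+2\alpha v)^{-1}dv$ is convex. Thus
$$
\mathbb Ee^{-yX}=e^{-\sum_j\alpha_j\phi(\alpha_j)}\le e^{-\phi(s)}=(1+2sy)^{-1/(2s)}.
$$
The right side is the Laplace transform of a gamma variable with mean $1$ and shape $a=1/(2s)$. Since $-\ln x=\int_0^\infty(e^{-yx}-e^{-y})\,dy/y$, we obtain
$$
-\mathbb E\ln X\le\ln a-\psi(a)\le1/a=2s,
$$
where $\psi$ is the digamma function. ∎

### A.3 Proof of Prop. 3.3

**1. Construction of the Energy.** Put $\ell=\delta m/8$ and
$$
h(x)=\Big(\frac1{D+|x|}-\frac1\ell\Big)_+,\qquad \Phi(f)=\sum_{k\in\mathbb Z}h(k)r(k)^2 .
$$
By continuity, choose $D\in(0,\ell)$ so that $H:=\sum_kh(k)=2(1+\delta)p$. The function $h$ is convex on $[0,\infty)$, so the trapezoid rule gives $H\ge\int_{\mathbb R}h\ge2\ln(\ell/D)-2$. It follows that $3m/D\le\Lambda$.

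Assume $M(f)=1$. Write $I=I(f)$, $s=I/p$, $\Phi=\Phi(f)$ and $\bar\Phi=\mathbb E\Phi(f')$. We will prove
$$
\bar\Phi-\Phi\ge\frac{\delta I}6,\qquad \frac I6\le\bar\Phi\le\min\{\Lambda I,12p\},\qquad \operatorname{Var}\Phi(f')\le CI\bar\Phi. \tag{3}
$$

**2. Mean of the Energy.** We have
$$
\bar\Phi=\sum_kh(k)a_k^2r(k)^2+\sum_kh(k)\operatorname{Var}r'(k). \tag{4}
$$
Insert (1) into the last sum. With $i=d+k$ and $j=d-k$, the second term of (1) contributes
$$
\frac1{nm}\sum_{i,j}\mathbf 1_{i\equiv j\ (2)}\;h\Big(\frac{i-j}2\Big)\,\big(m-\max(|i|,|j|)\big)_+\,r(i)r(j).
$$
This is nonnegative by the Schur product theorem, because each of the three kernels is positive semidefinite. This is clear for the first. For the second it is Pólya's criterion. The third equals $\sum_{v=0}^{m-1}\mathbf 1_{|i|\le v}\mathbf 1_{|j|\le v}$. Keeping only the first term of (1), we get
$$
\sum_kh(k)\operatorname{Var}r'(k)\ge\frac{2(1+\delta)}m\sum_d\Big(1-\frac\delta8-\frac{|d|}m\Big)_+r(d)^2. \tag{5}
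$$

Let $Q=\frac1m\sum_{|d|\le m/2}r(d)^2$. Split $\Gamma_f$ into diagonal blocks $\Gamma_1,\Gamma_2$ of sizes $\lceil m/2\rceil,\lfloor m/2\rfloor$ and an off-diagonal block $B$. Positive semidefiniteness gives $\|B\|_{\mathrm F}^2\le\|\Gamma_1\|_{\mathrm F}\|\Gamma_2\|_{\mathrm F}$. Hence $\|\Gamma_f\|_{\mathrm F}^2\le4\|\Gamma_1\|_{\mathrm F}^2$, and so $Q\ge I/4$. Now (5) yields $\bar\Phi\ge\frac34Q\ge I/6$.

The loss in the first sum of (4) satisfies $h(d)(1-a_d^2)\le\frac2m\mathbf 1_{|d|<\ell}$. Subtract it from (5). The coefficient of $\frac2mr(d)^2$ is then at least:

- $(1+\delta)(1-\delta/4)-1\ge\delta/2$ for $|d|<\ell$;
- $3/8$ for $\ell\le|d|\le m/2$;
- $0$ otherwise.

Thus $\bar\Phi-\Phi\ge\frac34\delta Q\ge\delta I/6$.

For the upper bounds, (4) gives $\bar\Phi\le\Phi+2sH\le\Phi+8I$. Moreover $\Phi\le H\le4p$ and $\Phi\le\frac{8m}{7D}I$. Since $m/D>8$, we conclude that $\bar\Phi\le\min\{12p,\,3mI/D\}$.

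**3. Variance of the Energy.** Put $\xi_k=r'(k)-a_kr(k)$. This is a centered Gaussian quadratic form, so $\mathbb E\xi_k^4\le15(\mathbb E\xi_k^2)^2\le60s^2$. We have
$$
\Phi(f')-\bar\Phi=\sum_kh(k)\big[2a_kr(k)\xi_k+\xi_k^2-\mathbb E\xi_k^2\big].
$$
By Minkowski and Cauchy–Schwarz, its $L^2$ norm is at most $2\sqrt{2sH\Phi}+8sH$. Since $sH\le4I$, $\Phi\le\bar\Phi$ and $I\le6\bar\Phi$, this is at most $C\sqrt{I\bar\Phi}$. The proof of (3) is complete.

**4. The Corrected Moment.** Let $\Psi=M^{3/4}(\Phi/M^2)^\gamma=M^{-\beta}\Phi^\gamma$, where $\beta=2\gamma-\frac34\in[\frac14,\frac54]$. The variables $X=M(f')$ and $V=\Phi(f')/\bar\Phi$ are positive and have mean $1$. We use the inequalities
$$
X^{-\beta}\ge1-\beta(X-1),\qquad V^\gamma\ge V\big(1-(1-\gamma)(V-1)\big),\qquad|V^\gamma-1|\le|V-1|.
$$
They give
$$
\mathbb E[X^{-\beta}V^\gamma]\ge1-(1-\gamma)\operatorname{Var}V-\beta\sqrt{\operatorname{Var}X\operatorname{Var}V}.
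$$
By (3) and $\operatorname{Var}X=2I/p$,
$$
\mathbb E\Psi(f')\ge\bar\Phi^\gamma-C(1-\gamma)I\bar\Phi^{\gamma-1}-CI\bar\Phi^{\gamma-1/2}p^{-1/2}.
$$
The last term is at most $CI$ in absolute value, since $\bar\Phi\le12p$.

By concavity and (3), $\Psi(f)\le\bar\Phi^\gamma-\frac\delta{12}I\bar\Phi^{\gamma-1}$. Choosing $c_0$ small and using $\bar\Phi\le\Lambda I$, we obtain
$$
\mathbb E\Psi(f')-\Psi(f)\ge\frac\delta{24}\Lambda^{\gamma-1}I^\gamma-CI .
$$
Set $Y=M^{3/4}-(c_1/p)\Psi$ with $c_1\le1/8$. Since $(\Phi/M^2)^\gamma\le4p$, we have $\frac12M^{3/4}\le Y\le M^{3/4}$. For a small absolute $c_1$, the error $c_1CI/p$ is absorbed by the bound $\mathbb EX^{3/4}\le1-cI/p$. Therefore
$$
\mathbb EY(f')\le Y(f)-\frac{c\delta}p\Lambda^{\gamma-1}I^\gamma .
$$
As $Y(f)\le1$, the claim follows for unit mass. Homogeneity gives the general case. ∎

### A.4 Proof of Thm. 4.1

We prove the upper bound for every initial measure of unit mass.

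**Lemma A.1.** *Let $0<D\le2m$, $D_1=\max(D,1)$ and $q_0=p-\ln(2m/D_1)$. Suppose $q_0\ge104$ and $D\ge16/q_0$. If $M_0=1$, then $\mathbb EM_t^2\le4(p/q_0)^3e^{Dt/m}$.*

*Proof.* **1. A Linear Inequality.** Fix $t$ and put $z=e^{-D/m}$. For $|k|,|l|<m$, define
$$
V(k,l)=\sum_{i=0}^tz^i\,|\mathbb E\,r_i(k)r_i(l)|,
$$
and let $V$ be zero elsewhere. Define the even function $u(j)=\frac12+\frac1n\sum_dV(d,d+j)$. Since $|r_0|\le1$, Prop. 3.1 gives
$$
(1-za_ka_l)V(k,l)\le u(k-l)+u(k+l).
$$
Use $a_k\le e^{-|k|/m}$ and $(1-e^{-y})^{-1}\le1+1/y$. Then sum over $(k,l)=(d,d+j)$ and substitute $i=2d+j$. As $|d|+|d+j|=\max(|i|,|j|)$, we get $u\le\frac12+\mathcal Ku$ for $|j|<2m$, where
$$
(\mathcal Ku)(j)=\frac1p\sum_{\substack{|i|<2m\\ i\equiv j\ (2)}}\big(u(j)+u(i)\big)\Big(\frac1{D+\max(|i|,|j|)}+\frac1m\Big).
$$

**2. A Barrier.** For real $|x|\le2m$, put
$$
q(x)=p-\ln\frac{2m}{\max(|x|,D_1)}\in[q_0,p],\qquad b(x)=2\big(p/q(x)\big)^3 .
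$$
The function $b$ is nonincreasing on $[0,2m]$, and $b(0)=b(1)$. Since $q_0\ge6$, we have $b(x)\le b(x')\sqrt{x'/x}$ for $0<x\le x'\le2m$.

Fix $j$. Write $y=\max(|j|,D_1)$, $q=q(y)$ and $b=b(y)=b(j)$. Then
$$
\frac1{D+\max(|i|,|j|)}\le\frac1{\max(|i|,y)}+\frac q{16}\mathbf 1_{i=j=0}.
$$
For a nonnegative nonincreasing $\phi$, the sum of $\phi(|i|)$ over the above range of $i$ is at most $\phi(0)+\int_0^{2m}\phi$. That range has at most $2m$ elements. Consequently
$$
\sum_i\Big(\frac1{\max(|i|,y)}+\frac1m\Big)\le p-q+4,
$$
$$
\sum_i\frac{b(i)}{\max(|i|,y)}\le b+2b+\int_y^{2m}\frac{b(x)}x\,dx\le3b+\frac{bq}2,
$$
$$
\frac1m\sum_ib(i)\le\frac{b(2m)}m\big(\sqrt{2m}+4m\big)\le6b .
$$
Adding these estimates, together with the term at $i=j=0$, gives
$$
p\,(\mathcal Kb)(j)\le b\,(p-3q/8+13)\le b\,(p-q/4).
$$
Since $bq/(4p)\ge\frac12$, we have $\mathcal Kb\le b-\frac12$.

**3. Comparison.** Let $\mu=\max_ju(j)/b(j)$. At a maximizer, $\mu b\le\frac12+\mu(b-\frac12)$, so $\mu\le1$. By Prop. 3.2 and (2),
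$$
\mathbb EM_t^2=1+\frac2n\sum_{i<t}\sum_ka_k\mathbb E\,r_i(k)^2\le2z^{-t}u(0)\le4(p/q_0)^3e^{Dt/m}.\qquad∎
$$

**Upper bound.** Note that $N\le e^p$ and $\kappa\le2p$. There are three cases.

- If $p\ge104+\ln(2m)$, take $D=16/q_0$ with $q_0=p-\ln(2m)\ge\kappa/2$. Then $D/m\le32/N$.
- If $104\le p<104+\ln(2m)$, take $D=2me^{104-p}$. Then $q_0=104\ge\kappa/2$ and $D/m\le C/N$.
- If $p<104$, then $N\le C$, and Prop. 3.2 gives $\mathbb EM_t^2\le3^t$.

In every case $\mathbb EM_t^2\le C(p/\kappa)^3e^{Ct/N}$. Since $\|P_t\|^4\le n\sum_i\|P_te_i\|^4$, we get $\rho\le C/N$.

**Lower bound.** Start from $x=e_1$, so that $r_0(k)=\mathbf 1_{k=0}$. By Prop. 3.1 and induction, every $\mathbb E\,r_t(k)r_t(l)$ is nonnegative. Hence $v_t(k)=\mathbb E\,r_t(k)^2$ satisfies $v_{t+1}\ge\mathcal Lv_t$ entrywise, where
$$
\mathcal L_{kd}=a_k^2\mathbf 1_{k=d}+\frac{(m-|k|-|d|)_+}{nm},\qquad|k|,|d|<m .
$$
This matrix is symmetric, nonnegative and irreducible. Since $\mathbb EM_t^2\ge(\mathcal L^t)_{00}$, the Perron–Frobenius theorem shows that $e^\rho$ is at least its top eigenvalue.

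Take $D=m/(15N)$, $g(k)=1/(D+|k|)$ and $H=\sum_{|k|<m}g(k)$. We have $1-a_k^2\le2|k|/m$, $\sum|k|g(k)^2=H-D\|g\|^2$ and $\sum|k|g(k)\le2m$. Therefore
$$
\langle g,\mathcal Lg\rangle-\|g\|^2\ge\frac{2D}m\|g\|^2+\frac Hn(H-4-2p).
$$
Also $H\ge\frac1D+2\ln\frac{D+m}{D+1}$.

- If $p\ge\ln m$, this gives $H\ge15\kappa+2\ln(m/2)\ge2p+4$.
- If $p<\ln m$, then $m=15De^p$, and $H\ge2p+2\ln7.5+\frac1D+2\ln\min(D,1)\ge2p+4$.

Thus $e^\rho\ge1+2/(15N)$, which gives $\rho\ge c/N$. ∎

### A.5 Proof of Thm. 4.2

Fix $\delta=\sqrt{\ln(2p)/p}\le1$ in Prop. 3.3. Let $\tau\ge1$ be an integer to be chosen. For $\omega_0\in[0,\pi]$, put
$$
A_R=\big\{\omega\in[-\pi,\pi]:\ \big||\omega|-\omega_0\big|\le R\tau/m\big\}.
$$
Call a measure *narrow* if it is supported on $A_1$ for some $\omega_0$.

**1. Spreading.** The measure $F$ is symmetric, with density at most $C/(m\omega^2)$. Truncating each jump at $a$ and applying Chebyshev's inequality gives $F^{*t}(|\omega|>a)\le Ct/(ma)$. Thus
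$$
F^{*t}(|\omega|>R\tau/m)\le C/R\qquad(t\le\tau). \tag{6}
$$

**2. Decay from a Narrow Spectrum.** Fix $\eta\in(0,1)$. We claim that for a suitable $C_\eta$ and
$$
\tau=\big\lceil\Lambda\,(C_\eta p/\delta)^{1/(1-\gamma)}\big\rceil, \tag{7}
$$
every narrow $f_0$ of unit mass satisfies $\mathbb EM_\tau^{3/4}\le\eta$.

Let $R$ be large, and let $\zeta$ be the first $t$ with $f_t(A_R)<M_t/2$. By (6), $\mathbb Ef_\tau(A_{R/2}^c)\le C/R$. On $\{\zeta<\tau\}$, the same estimate shows that the conditional mean of $f_\tau(A_{R/2}^c)$ at time $\zeta$ is at least $(1-C/R)f_\zeta(A_R^c)\ge M_\zeta/4$. Hence
$$
\mathbb E[M_\tau;\zeta<\tau]=\mathbb E[M_\zeta;\zeta<\tau]\le C/R .
$$
By Jensen's inequality, we can fix $R=R(\eta)$ so that $\mathbb E[M_\tau^{3/4};\zeta<\tau]\le\eta/2$.

The set $A_R$ splits into at most $6R\tau$ arcs of length at most $1/m$. Within each arc, the kernel in (2) is at least $1/2$. By Cauchy–Schwarz, $I(f_t)\ge c/(R\tau)$ for $t<\zeta$. By Prop. 3.3,
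$$
Y(f_t)\exp\Big(\frac{c\delta}p\Lambda^{\gamma-1}\sum_{i<t}I(f_i)^\gamma\Big)
$$
is a supermartingale. Therefore
$$
\mathbb E[M_\tau^{3/4};\zeta\ge\tau]\le2\exp\Big(-\frac{c\delta}{pR}(\tau/\Lambda)^{1-\gamma}\Big)\le2e^{-cC_\eta/R}.
$$
This is at most $\eta/2$ for large $C_\eta$, which proves the claim.

**3. Subadditivity.** Let $Z_t(f)=\mathbb E[M_t^{3/4}\mid f_0=f]$. We claim that $Z_t(\sum_jf^{(j)})\le\sum_jZ_t(f^{(j)})$ for finite sums of symmetric measures. This is clear for $t=0$.

For $t\ge1$, let $y^{(j)}$ be independent first-step Gaussian vectors for the $f^{(j)}$, and let $\varepsilon_j$ be independent random signs. Then $\sum_j\varepsilon_jy^{(j)}$ is a first-step vector for $\sum_jf^{(j)}$. Let $P$ be an independent copy of $P_{t-1}$. Jensen's inequality in the signs gives
$$
\mathbb E_\varepsilon\Big\|\sum_j\varepsilon_jPy^{(j)}\Big\|^{3/2}\le\Big(\sum_j\|Py^{(j)}\|^2\Big)^{3/4}\le\sum_j\|Py^{(j)}\|^{3/2}.
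$$
Taking expectations proves the claim.

**4. Coarse-Graining.** Let $Z_t^*\le1$ be the supremum of $Z_t$ over narrow measures of unit mass. Put $S_0=A_1$ and $S_j=A_{2^j}\setminus A_{2^{j-1}}$. The restriction of any $f$ to $S_j$ is a sum of at most $2^j$ narrow measures. By subadditivity and Hölder's inequality,
$$
Z_t(f)\le Z_t^*\sum_{j\ge0}2^{j/4}f(S_j)^{3/4}. \tag{8}
$$
Start from a narrow measure of unit mass, and apply (8) to $f_\tau$ with the same $\omega_0$. Step 2 and (6) give
$$
Z_{t+\tau}^*\le Z_t^*\sum_{j\ge0}2^{j/4}\min\{\eta,\,C2^{-3j/4}\}.
$$
For a small absolute $\eta$, the sum is at most $1/e$. Hence $Z_t^*\le e^{1-t/\tau}$. With this $\eta$ and our choice of $\delta$, (7) gives $\ln\tau\le p+C_0\sqrt{p\ln(2p)}$.

**5. Singular Values.** Place the real Fourier basis of $\mathbb R^m$ in each block, obtaining an orthonormal basis $\mathcal B$ of $\mathbb R^n$. Each $x\in\mathcal B$ is a sinusoid of some frequency $\omega_0$ with amplitude at most $\sqrt{2/m}$. So $f_x$ is at most the sum of the translates of $F$ by $\pm\omega_0$.

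By (6), $f_x(S_j)\le C2^{-j}$. Then (8) gives $\mathbb E\|P_tx\|^{3/2}\le Ce^{-t/\tau}$. Prop. 3.2 and $I\ge1/m$ also give $\mathbb E\|P_tx\|^{3/2}\le e^{-ct/n}$. The first assertion follows, because concavity yields
$$
\sum_i\sigma_i(P_t)^{3/2}=\sum_{x\in\mathcal B}\big\langle x,(P_t^\top P_t)^{3/4}x\big\rangle\le\sum_{x\in\mathcal B}\|P_tx\|^{3/2}.
$$

For the second assertion, put $J=IM^2$. Since $\sum_ka_k=m$, Props. 3.1 and 3.2 give $\mathbb EJ(f')\le(1+2/p)J(f)$. A coordinate vector has $J=1/m$, so
$$
\operatorname{Var}\|P_te_i\|^2=\frac2p\sum_{j<t}\mathbb EJ(f_j)\le\frac{e^{2t/p}}m .
$$
Finally, $\frac1n\sum_i\sigma_i(P_t)^2$ is the average of the variables $\|P_te_i\|^2$, each of mean $1$. ∎

### A.6 Proof of Thm. 4.3

**Upper bound.** Thm. 4.2 and Jensen's inequality give $\lambda\le-c/N^+$.

**Lower bound.** We convert a second-moment bound into a logarithmic one.

**Lemma A.2.** *Fix $t$. Suppose $\mathbb EM_t^2\le B$ for every initial measure of unit mass. Then $\mathbb E\ln M_t\ge-CB\ln(2B)$ for every such measure.*

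*Proof.* Put $s_i=I(f_i)/p\le1$. Let $\zeta$ be the first $j$ with $\sum_{i<j}s_i\ge A$. By Prop. 3.2, $M_j^{3/4}\exp(c\sum_{i<j}s_i)$ is a supermartingale, so $\mathbb E[M_\zeta^{3/4};\zeta\le t]\le e^{-cA}$. Also $\mathbb EM_{\zeta\wedge t}^2\le B$. By Hölder's inequality,
$$
\mathbb E[M_\zeta;\zeta\le t]\le e^{-4cA/5}B^{1/5}\le\tfrac12
$$
for $A=C\ln(2B)$. Hence $\mathbb E[M_t;\zeta>t]\ge\frac12$, and Cauchy–Schwarz gives $\mathbb P(\zeta>t)\ge1/(4B)$.

Restart the sum each time it reaches $A$. By the strong Markov property and homogeneity, the number $K$ of restarts up to time $t$ satisfies $\mathbb P(K\ge k)\le(1-\frac1{4B})^k$. Thus
$$
\mathbb E\sum_{i<t}s_i\le(A+1)\,\mathbb E(K+1)\le4B(A+1).
$$
By Prop. 3.2, $\mathbb E\ln M_t\ge-2\,\mathbb E\sum_{i<t}s_i$, which proves the lemma. ∎

Apply the lemma with $t=\lceil N\rceil$ and $B=C(p/\kappa)^3$, as App. A.4 permits. Since $p/\kappa\ge\frac12$, we have $B\ln(2B)\le C(p/\kappa)^4$. Iterating over consecutive intervals of length $t$ gives $\lambda\ge-C(p/\kappa)^4/N$.

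In case (i), $\kappa=1$ and $N=e^p$. In case (ii), $\kappa\ge\delta p/(1+\delta)$ and $N=\kappa m$. Both consequences follow. ∎

### A.7 Proof of Cor. 4.4

Let $t\le\min\{n,e^{(1-\delta)p}\}$ and $M_0=1$. We bound $\mathbb EM_t^2$ in three cases.

- If $m\le e^{(1-\delta)p}$, then $\kappa\ge\delta p$ and $N\ge\delta t$. App. A.4 gives the bound $C\delta^{-3}e^{C/\delta}$.
- If $m>e^{(1-\delta)p}$ and $\delta p\ge104$, use Lemma A.1 with $D=2me^{-(1-\delta)p}$. It gives the bound $4\delta^{-3}e^2$.
- If $\delta p<104$, then $t\le e^{104/\delta}$, and the bound $3^t$ suffices.

Lemma A.2 and the inequality $\mathbb E|\ln M_t|\le2-\mathbb E\ln M_t$ now bound $\Delta_t$.

Conversely, for any $t\ge1$ we have $\mathbb E\ln\|P_tx\|\ge-\Delta_t$ for every unit $x$. Iteration gives $\lambda\ge-\Delta_t/t$. Thm. 4.3 then yields $\Delta_t\ge ct/N^+$. ∎

## B Limitations

The exponent $\rho$ is determined up to absolute constants for all $m$ and $p$. The exponent $\lambda$ is determined up to constants for $p\ge(1+\delta)\ln m$, but elsewhere only up to a factor $e^{O(\sqrt{p\ln(2p)})}$. Whether $w$ is always of order $N$ remains open.

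The results concern Gaussian initialization and say nothing about the factors after training. The constants are not optimized and no experiments are reported, so we make no quantitative prediction for the chains of two to four factors used in [1].
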